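# Overhearing Restores the Multiuser Gain of the Dirty Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $K$-user Gaussian generalized multiple-access channel in which the receiver and all encoders observe the sum of the inputs and interferences through independent noises. Each encoder knows one interference noncausally. Without overhearing, the sum capacity under strong interference is bounded in $K$, and perfect output feedback does not change this. We show that noisy overhearing does. When the encoders have a common noise variance no smaller than the receiver's, we determine the strong-interference capacity region to within 2.7 bits of sum rate, for every $K$ and all transmit powers. For arbitrary noise variances, the gap grows by at most half the logarithm of the ratio of the largest variance to the smallest. At fixed power and noise levels, the strong-interference sum capacity is therefore $\frac12\log K+O(1)$, however noisy the links between the encoders are. One symbol of interference lookahead suffices for the leading term, whereas causal knowledge gives a bounded sum capacity. If instead every encoder knows all the interference, we show that a sum rate of $\frac23\log K-O(\log\log K)$ is achievable.

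## I. Introduction

The users of a wireless uplink hear one another and can use what they hear to transmit jointly. The generalized multiple-access channel (GMAC) of Carleial [1] and Willems [2] models this by giving each encoder its own channel output. For two users and no interference, the capacity region of the Gaussian GMAC is known to within a constant gap [3]. For larger networks, quantize-map-and-forward [4] approaches the cut-set bound to within a gap linear in the number of nodes. Such a gap says nothing about a large single-antenna uplink at fixed signal-to-noise ratio, whose sum capacity is at most $\log K+O(1)$.

Knowledge of interference is a second resource. Building on Gelfand and Pinsker [5], Costa [6] showed that Gaussian interference known in advance to a single transmitter costs nothing. Erez, Shamai and Zamir [7] obtained the same conclusion with lattice strategies. The situation changes when the interference has $K$ strong components, each known to a different user. Philosof, Zamir, Erez and Khisti [8] proved that the sum capacity then falls from $\frac12\log(1+KP/N)$ to at most $\frac12\log(1+P/N)$. The entire gain from pooling the users' powers is lost.

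Wang approximated the capacity region of this channel for finite interference powers to within $K\log K$ bits [9]. He also obtained a constant gap for two users joined by separate cooperation links [10]. Zaidi et al. [11] and Song and Devroye [12] showed how an informed source can cancel interference through an uninformed relay.

Emadi, Khormuji, Skoglund and Aref [13] combined overhearing with distributed interference knowledge in a two-user GMAC. Their multi-layer Gelfand–Pinsker scheme is unaffected by interference known to both encoders. When only one encoder knows a strong interference, however, its sum rate is no larger than without cooperation. When each encoder knows one component, its rates deteriorate as the components grow. Their model raises the question of whether overhearing, through the same dirty medium, can recover what distributed interference takes away.

In this paper we answer this question for the $K$-user version of their Gaussian model. Suppose that all powers equal $P$ and all noise variances equal $N$. Then the strong-interference sum capacity $C_\Sigma$ satisfies

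$$\tfrac12\log(1+KP/N)-2.7\;\le\;C_\Sigma\;\le\;\tfrac12\log(1+KP/N)$$

for all $K$, $P$ and $N$. Overhearing thus recovers the sum capacity of the ordinary interference-free multiple-access channel, up to a universal constant. Theorem 2 gives the whole region for arbitrary powers, with an explicit additional gap for unequal noise variances. We also show that growth in $K$ is impossible with output feedback alone, with identical overhearing noises, or with causal interference knowledge. For fully informed encoders we achieve $(\frac23-o(1))\log K$, without a matching upper bound.

Several ingredients are known. We use the dithered modulo strategies of [7], [8], and our outer bound extends the argument of [8]. Precancelling the interference of a later hop follows [11], [12]. Coherent amplification by many relays follows Gastpar and Vetterli [14], and analog forwarding of modulo-reduced signals appears in [15], [16]. We also use Wyner–Ziv binning [17]. The new step is a code in which all encoders listen, amplify and precancel in the same channel uses, without their forwarded noise accumulating and at a cost independent of $K$.

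*Organization:* Section II defines the model, and Section III presents the coding scheme. Section IV gives the results for partially and fully informed encoders. Section V concludes, and three appendices complete the proofs.

*Notations:* The logarithm $\log$ has base 2, and $\mathcal C(x):=\frac12\log(1+x)$. Boldface letters denote sequences. We write $[x]_\Delta$ for the coordinatewise reduction of $x$ modulo $\Delta$ into $[-\Delta/2,\Delta/2)$. A *dither* is a random vector uniform on $[-\Delta/2,\Delta/2)^n$. Adding an independent dither and reducing modulo $\Delta$ gives a uniform vector independent of all previously defined variables. A ball of radius $\sqrt{nv}$ in $\mathbb R^n$ has volume at most $(2\pi ev)^{n/2}$.

## II. Channel Model

There are $K\ge2$ encoders, numbered $1,\dots,K$, and a receiver, numbered $0$. At time $t$, node $j\in[0:K]$ observes

$$Y_{j,t}=T_t+Z_{j,t},\qquad T_t:=S_{0,t}+\sum_{k=1}^K(X_{k,t}+S_{k,t}).\tag{1}$$

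The noises $Z_{j,t}\sim\mathcal N(0,N_j)$, with $N_j>0$, and the interferences $S_{k,t}\sim\mathcal N(0,Q_k)$ are mutually independent and independent of the messages. For $K=2$ this is the Gaussian model of [13].

A code of length $n$ consists of

- independent uniform messages $M_k\in[1:\lceil2^{nR_k}\rceil]$;
- encoders $X_{k,t}=\varphi_{k,t}(M_k,\mathbf S_0,\mathbf S_k,Y_k^{t-1})$ with $\sum_t\mathbb EX_{k,t}^2\le nP_k$;
- a decoder that estimates $M=(M_1,\dots,M_K)$ from $\mathbf Y_0$.

A nonnegative rate tuple is achievable if the average error probability can be made to vanish as $n\to\infty$.

We label the users so that $P:=P_1=\min_kP_k>0$. *Strong interference* means $Q_1\to\infty$ for each fixed $K$. The other interference powers are arbitrary and may also tend to infinity.

## III. Achievable Rate Region

**Theorem 1.** *Let $\mathcal A\subseteq[1:K]$ be nonempty, and put*

$$m=|\mathcal A|,\qquad N=\max_{j\in\mathcal A\cup\{0\}}N_j,\qquad\gamma=\frac{mP}{N}.$$

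*For all $Q_0,\dots,Q_K$, a rate tuple is achievable if*

$$\sum_{k=1}^KR_k<\max\left\{\frac12\log\frac{\gamma^2}{37(\gamma+2)},\ \frac12\log\frac{6P}{\pi eN_0}\right\}.\tag{2}$$

**Remark 1.** The second term is the rate of the scalar lattice strategy of [8]. The first term is new and rests on the following idea.

Encoder $k$ controls $X_k+S_k$ modulo a small number $\Delta$. It writes there a scaled-down negative copy of its *next* interference. The encoders in $\mathcal A$ then amplify what they heard. Their transmissions add coherently, which averages their noises and cancels the next interference modulo a much larger number.

There are two obstacles. First, the observations are too strong to amplify, so the encoders subtract a common reference from them. Second, the forwarded noise would corrupt the next block. Each encoder prevents this by treating its own forwarded signal as one more known interference.

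*Proof of Theorem 1.* Absorb $\mathbf S_0$ into $\mathbf S_1$, and let $\mathcal D=\mathcal A\cup\{0\}$.

A *broadcast code for source $i$* carries one message from encoder $i$ to all nodes in $\mathcal D$. All $K$ encoders take part, and all nodes share a random seed. A code of length $n$ must satisfy $\sum_tX_{k,t}^2\le nP$ for every $k$ and every realization. Its error probability is the probability, over the seed and the noise, that some node in $\mathcal D$ errs. This probability is maximized over the message and over all deterministic interference sequences. Let $C_i$ be the supremum of the rates at which it can be made to vanish as $n\to\infty$.

Time sharing among the sources achieves every tuple with $\sum_kR_k<\min_iC_i$. After averaging over the messages and the Gaussian interferences, we can fix a good seed and obtain a code as in Section II. It therefore suffices to bound the $C_i$ from below.

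We design the codes for a power $p<P$ and let $p\uparrow P$ at the end. The energy budget of a block is $P$ times its length. An encoder about to exceed this budget stays silent for the rest of the block.

**Direct transmission:** Fix $\tau\in(0,1]$ and $\Delta^2=12p/\tau$, and use only $\lfloor\tau n\rfloor$ of the $n$ channel uses. Encoder $k$ sends $[\mathbf U_k+\mathbf D_k-\mathbf S_k]_\Delta$. Here the $\mathbf D_k$ are independent dithers, $\mathbf U_i$ is a uniformly drawn codeword, and $\mathbf U_k=\mathbf0$ for $k\ne i$. The inputs are i.i.d. uniform, so the probability of silencing vanishes. Node $j$ computes

$$\Big[\mathbf Y_j-\sum_k\mathbf D_k\Big]_\Delta=[\mathbf U_i+\mathbf Z_j]_\Delta .$$

By Lemma 1 in Appendix I, it can decode at every rate below $\frac\tau2\log\frac{6p}{\pi e\tau N_j}$. Taking $\tau=1$ and requiring only node $0$ to decode gives the second term of (2). Taking $\tau$ small gives

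$$C_i>0\quad\text{for every }i.\tag{3}$$

**Codebook generation:** For the cooperative code, fix a source $i$ and a *leader* $\ell\in\mathcal A$. Set

$$\Delta=2\sqrt p,\qquad\delta=\sqrt{24N},\qquad\beta=\sqrt{\frac p{6N}},\qquad\Gamma=m\beta .$$

There are $B+1$ data blocks of length $n$, indexed by a superscript $b$. Each of the first $B$ blocks carries a submessage of rate $R$ and is followed by a *reference phase*. For each block, the seed supplies the following independent objects:

- a codebook with independent codewords uniform on $[-\Delta/2,\Delta/2)^n$;
- dithers $\mathbf D_1^b,\dots,\mathbf D_K^b$ of modulus $\Delta$ and a dither $\mathbf F^b$ of modulus $\delta$;
- a uniformly random hash function from $\mathbb Z^n$ to $[1:\lceil2^{n\rho'}\rceil]$, where $\rho'$ is chosen below;
- a seed for the reference phase.

Let $\mathbf U^b$ be the codeword of the $b$th submessage. Put $\mathbf U_k^b=\mathbf U^b$ if $k=i$ and $b\le B$, and $\mathbf U_k^b=\mathbf0$ otherwise.

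**Generating the reference:** After block $b\le B$, the leader finds the point $\mathbf G^b$ of the shifted grid $\delta\mathbb Z^n-\mathbf F^b$ nearest to $\mathbf Y_\ell^b$. It hashes the integer vector $(\mathbf G^b+\mathbf F^b)/\delta$. It sends the hash to $\mathcal D$ using a broadcast code of rate $R'\in(0,C_\ell)$ and length $n'=\lceil n\rho'/R'\rceil$. Such codes exist by (3).

Each node $j\in\mathcal D$ recovers $\mathbf G^b$ from the hash and $\mathbf Y_j^b$, as described in Appendix I. It then forms

$$\mathbf V_j^b=\mathbf Y_j^b-\mathbf G^b .$$

**Generating $\mathbf X_k^b$ at encoder $k$:** Set $\mathbf V_k^0=\mathbf S_k^{B+2}=\mathbf X_k^{B+2}=\mathbf0$. An encoder $k\in\mathcal A$ sends

$$\mathbf X_k^b=\beta\mathbf V_k^{b-1}+\mathbf E_k^b,\qquad
\mathbf E_k^b=\Big[\mathbf U_k^b+\mathbf D_k^b-\mathbf S_k^b-\beta\mathbf V_k^{b-1}-\frac{\mathbf S_k^{b+1}}\Gamma\Big]_\Delta.\tag{4}$$

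An encoder $k\notin\mathcal A$ sends

$$\mathbf X_k^b=\Big[\mathbf U_k^b+\mathbf D_k^b-\mathbf S_k^b-\frac{\mathbf S_k^{b+1}+\mathbf X_k^{b+1}}\Gamma\Big]_\Delta.\tag{5}$$

Equation (5) involves no channel outputs. It is evaluated before transmission, backwards from $b=B+1$.

**Decoding:** Define

$$\mathbf A^{b}=\sum_{k=1}^K\mathbf S_k^{b}+\sum_{k\notin\mathcal A}\mathbf X_k^{b},\qquad
\bar{\mathbf Z}^b=\frac1m\sum_{k\in\mathcal A}\mathbf Z_k^b .$$

Summing (4) and (5) over the encoders gives

$$\mathbf T^b\equiv\mathbf U^b+\sum_k\mathbf D_k^b-\frac{\mathbf A^{b+1}}\Gamma\pmod\Delta,\qquad b\le B.\tag{6}$$

No forwarded noise appears in (6). Since $\sum_{k\in\mathcal A}\beta\mathbf V_k^b=\Gamma(\mathbf T^b+\bar{\mathbf Z}^b-\mathbf G^b)$, the next output is

$$\mathbf Y_j^{b+1}=\mathbf A^{b+1}+\Gamma(\mathbf T^b+\bar{\mathbf Z}^b-\mathbf G^b)+\sum_{k\in\mathcal A}\mathbf E_k^{b+1}+\mathbf Z_j^{b+1}.\tag{7}$$

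Divide (7) by $\Gamma$ and substitute (6). The term $\mathbf A^{b+1}$ cancels, so node $j\in\mathcal D$ can compute

$$\Big[\mathbf G^b+\frac{\mathbf Y_j^{b+1}}\Gamma-\sum_k\mathbf D_k^b\Big]_\Delta=[\mathbf U^b+\boldsymbol\nu_j^b]_\Delta,\tag{8}$$

where

$$\boldsymbol\nu_j^b=\bar{\mathbf Z}^b+\frac1\Gamma\Big(\sum_{k\in\mathcal A}\mathbf E_k^{b+1}+\mathbf Z_j^{b+1}\Big).\tag{9}$$

It decodes the $b$th submessage from (8).

Appendix I shows that the error probability vanishes for fixed $B$ and $p$ close enough to $P$, provided that

$$R<R_*:=\frac12\log\frac{2\gamma^2}{3\pi e(\gamma+2)},\qquad
\rho'>\rho:=\frac12\log\frac{\pi e}3 .\tag{10}$$

**Cost of the references:** Since $(\pi e)^2/2<37$,

$$R_*-\rho=\frac12\log\frac{2\gamma^2}{(\pi e)^2(\gamma+2)}>\frac12\log\frac{\gamma^2}{37(\gamma+2)} .$$

It remains to prove $C_i\ge R_*-\rho$, and we may assume $R_*>\rho$.

The construction is itself a broadcast code. It carries $BnR$ bits in $(B+1)n+Bn'$ channel uses. These lengths increase by bounded steps with $n$, so zero padding supplies all large lengths. Letting $B\to\infty$, $R\uparrow R_*$, $\rho'\downarrow\rho$ and $R'\uparrow C_\ell$ gives

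$$C_i\ge\frac{R_*}{1+\rho/C_\ell}\quad\text{for every }i.\tag{11}$$

Take $i=\ell$. By (3), inequality (11) implies $C_\ell\ge R_*-\rho$. Substituting this back into (11) gives $C_i\ge R_*-\rho$ for every $i$. ∎

## IV. State-Dependent Gaussian GMAC with Many Users

### A. Partially informed encoders

Define

$$\bar C=\mathcal C\Big(\frac P{N_0}+\sum_{j=2}^K\frac P{N_j}\Big),\qquad
\eta=\frac12\log\frac{\big(\sqrt{Q_1}+\sum_k\sqrt{P_k}\big)^2+N_0}{Q_1}.$$

The term $\eta$ vanishes under strong interference. It is at most one bit once $Q_1\ge(\sum_k\sqrt{P_k})^2+N_0$.

**Proposition 1.** *Let $Q_1>0$. Every achievable tuple satisfies $\sum_kR_k\le\bar C+\eta$. In the following variants of the model, $\bar C$ may be replaced by:*

*(a) $\mathcal C(P/N_0)$, if the encoders observe $Y_0$, or nothing, instead of their own outputs;*

*(b) $\mathcal C(P/N_0+P/N_1)$, if the encoders' noises are identical, $Z_1=\dots=Z_K$, and independent of $Z_0$;*

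*(c) $\mathcal C(P/N_0)$, if encoder 1 knows $\mathbf S_1$ only causally.*

*Proof.* See Appendix II. ∎

Let $N_{(1)}\le\dots\le N_{(K)}$ be the encoders' noise variances in increasing order, and put

$$\lambda=\frac{\sum_{j=1}^K1/N_j}{\max_{1\le m\le K}\ m/\max\{N_{(m)},N_0\}}\ \ge1 .$$

The following is our main result.

**Theorem 2.** *For every $K\ge2$ and all channel parameters with $Q_1>0$, the capacity region $\mathcal R$ satisfies*

$$\Big\{\sum_kR_k<\bar C-2.7-\tfrac12\log\lambda\Big\}\ \subseteq\ \mathcal R\ \subseteq\ \Big\{\sum_kR_k\le\bar C+\eta\Big\}.$$

*Moreover:*

1. *If $N_1=\dots=N_K\ge N_0$, then $\lambda=1$. The gap under strong interference is then 2.7 bits.*
2. *If $N_j\ge N_0$ for all $j$, then $\lambda\le1+\ln K$.*
3. *In all cases, $\lambda\le\max_{0\le j\le K}N_j\big/\min_{0\le j\le K}N_j$.*

*Proof.* The outer bound is Proposition 1. For the inner bound, put $x=P/N_0$ and $\gamma_m=mP/\max\{N_{(m)},N_0\}$, and let

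$$\Phi=\max\Big\{1,\ \frac{6x}{\pi e},\ \max_m\frac{\gamma_m^2}{37(\gamma_m+2)}\Big\}.$$

Apply Theorem 1 with $\mathcal A$ equal to the $m$ least noisy encoders. Every tuple with sum rate below $\frac12\log\Phi$ is achievable.

We have $x\le1.43\Phi$. Also $\gamma_m-2\le\gamma_m^2/(\gamma_m+2)\le37\Phi$, so $\gamma_m\le39\Phi$. Hence

$$2^{2\bar C}\le1+x+\lambda\max_m\gamma_m\le42\lambda\Phi .$$

Since $\frac12\log42<2.7$, the inner bound follows.

Items 1 and 3 follow by taking $m=K$ in the definition of $\lambda$. Item 2 follows from

$$\sum_m\frac1{N_{(m)}}\le\Big(\max_m\frac m{N_{(m)}}\Big)\sum_m\frac1m .\qquad∎$$

**Remark 2.** Fix $P$, and let all noise variances lie in a fixed compact subset of $(0,\infty)$. By item 3, the strong-interference sum capacity is $\frac12\log K+O(1)$. The outer bound needs only one strong interference, while the inner bound tolerates $K$ of them.

**Remark 3.** Each rate constraint in [13, Theorem 1] involves a single channel output. That region therefore remains achievable when encoder noises of equal variance are made identical. By Proposition 1(b), no $K$-user inner bound with this property can grow with $K$ under strong interference. The independence of the overhearing noises must be exploited.

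As a numerical example, let all noise variances equal $N$, with $P/N=10$. Without overhearing, the strong-interference sum capacity is at most 1.73 bits. Theorem 1 exceeds this value for $K\ge41$. For $K=1000$, the sum capacity lies between 4.03 and 6.65 bits.

Proposition 1(c) shows that some advance knowledge of the interference is necessary. One symbol is enough for the leading term.

**Proposition 2.** *Fix $P$ and $N$, and let $N_j\le N$ for all $j$. Suppose that at time $t$ each encoder knows its interferences only up to time $t+1$. For all interference powers, a sum rate of $\frac12\log K-O(\log\log K)$ is achievable.*

*Proof.* See Appendix III. ∎

### B. Fully informed encoders

Now let $Q_1=\dots=Q_K=0$, so that every encoder knows all the interference. The bound $\bar C$ no longer applies, and overhearing gives a multiplicative gain.

**Proposition 3.** *Fix $P$ and $N$, and let $N_j\le N$ for all $j$. With fully informed encoders and any $Q_0$, a sum rate of $\frac23\log K-O(\log\log K)$ is achievable.*

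*Proof.* For large $K$, set

$$a=2\sqrt{N\ln K}\ge1,\qquad d=5a,\qquad g=\lfloor\sqrt K/d\rfloor,\qquad\Lambda=K\sqrt P .$$

Every encoder adds $-[S_{0,t}]_\Lambda/K$ to its input. The remaining interference is a multiple of $\Lambda$. The encoders subtract it from their outputs, and the receiver reduces its output modulo $\Lambda$. We describe the other signals with this interference removed.

Each user acts as the source for a fraction $1/K$ of the time. In three channel uses, the source sends four digits $u_0,u_1,u_2,u_3$ from $\mathcal U=d\mathbb Z\cap[0,g]$.

Let $\bar Z_t=\frac1K\sum_{k=1}^KZ_{k,t}$. Call the three uses *good* if $|Z_{j,t}|\le a$ and $|\bar Z_t|\le a/\sqrt K$ for all $j$ and $t=1,2,3$. Each inequality fails with probability at most $2K^{-2}$, so the uses are good with probability $1-O(1/K)$. In that case $|g\bar Z_t|\le a$, and each remainder computed below has magnitude at most $2a<d/2$.

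1. The source sends $u_1+u_0/g$. Encoder $k$ forms
$$V_k=[Y_{k,1}]_d=u_0/g+Z_{k,1}.$$
2. Encoder $k$ sends $gV_k/K$, and the source adds $u_2$. The sum of the inputs is $u_2+u_0+g\bar Z_1$. Encoder $k$ forms
$$V_k'=[Y_{k,2}]_d=g\bar Z_1+Z_{k,2}.$$
3. Encoder $k$ sends $g(gV_k-V_k')/K$, and the source adds $u_3$. The terms in $\bar Z_1$ cancel, so the sum of the inputs is
$$u_3+gu_0-g\bar Z_2 .$$

The receiver's three outputs have magnitude at most $2g^2+2a=o(K)$, so reduction modulo $\Lambda$ leaves them unchanged. Rounding them to $d\mathbb Z$ yields $u_1$, $u_2+u_0$ and $u_3+gu_0$. Since $0\le u_3<gd$ and $gu_0\in gd\mathbb Z$, these values determine all four digits.

We next check the power. Always $|V_k|,|V_k'|\le d/2$, so the relayed terms have magnitude at most $g^2d/K\le1/d$. The source terms have magnitude at most $2\sqrt K/d$ and are sent for a fraction $1/K$ of the time. Each encoder's root-mean-square input is therefore at most $\sqrt P/2+3/d$. This is below $\sqrt P$ for large $K$.

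Successive triples form a discrete memoryless channel on $\mathcal U^4$ with error probability $O(1/K)$ for every input. By Fano's inequality, its capacity is at least $(1-O(1/K))\,4\log|\mathcal U|-1$. Finally,

$$\log|\mathcal U|\ge\log(g/d)=\tfrac12\log K-O(\log\log K).$$

Dividing by three proves the claim. ∎

**Remark 4.** Proposition 3 includes the interference-free GMAC. For comparison, consider the interference-free channel with equal powers and perfect output feedback, and put $s=P/N_0$. Its sum capacity is $\mathcal C(K\phi s)$, where $\phi\in[1,K]$ solves

$$(1+K\phi s)^{K-1}=(1+\phi s(K-\phi))^K$$

[18], [19]. This equation forces $\phi=O(\log K)$. Noisy overhearing thus exceeds perfect feedback by a factor of at least $4/3$ as $K\to\infty$.

**Remark 5.** By Theorem 2 and Proposition 3, at fixed power and noise levels, knowing a strong interference in pieces rather than in common costs at least $(\frac16-o(1))\log K$ bits, even with overhearing.

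Table I collects the growth rates.

**Table I.** Sum capacity for fixed $P_k=P$ and $N_j=N$. All rows except the last assume strong interference.

| Encoders observe | Interference knowledge | Sum capacity |
|---|---|---|
| nothing [8], or $Y_0$ | distributed, noncausal | $O(1)$ |
| outputs with identical noises | distributed, noncausal | $O(1)$ |
| outputs with independent noises | distributed, causal | $O(1)$ |
| outputs with independent noises | distributed, one symbol ahead | $(\frac12+o(1))\log K$ |
| outputs with independent noises | distributed, noncausal | within 2.7 bits of $\mathcal C(KP/N)$ |
| outputs with independent noises | common | at least $(\frac23-o(1))\log K$ |

## V. Conclusions

Strong interference known in pieces removes the multiuser gain of the Gaussian multiple-access channel. We showed that overhearing through independent noises restores it. When the encoders are equally noisy and no less noisy than the receiver, the strong-interference capacity region is determined to within 2.7 bits for any number of users.

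Two questions remain open. Our gap is not uniform when the encoders hear much better than the receiver. For fully informed encoders with equal powers, the coefficient of $\log K$ lies between $2/3$ and the cut-set value $1$, and we have not determined it.

## Appendix I

**Lemma 1.** *Draw $\lceil2^{nR}\rceil$ independent codewords uniformly from $[-\Delta/2,\Delta/2)^n$, and let $\mathbf U$ be the transmitted one. Suppose a decoder observes $\mathbf W=[\mathbf U+\boldsymbol\nu]_\Delta$, where $\boldsymbol\nu$ has i.i.d. coordinates with second moment at most $\sigma^2$. Suppose also that $\mathbf W$ is independent of the other codewords. Then the error probability can be made to vanish if*

$$R<\frac12\log\frac{\Delta^2}{2\pi e\sigma^2}.$$

*Proof.* Choose the unique codeword $\mathbf u$ with $\|[\mathbf W-\mathbf u]_\Delta\|^2\le n(\sigma^2+\epsilon)$. Since $|[x]_\Delta|\le|x|$, the transmitted codeword passes with probability tending to one. Any other codeword passes with probability at most $(2\pi e(\sigma^2+\epsilon)/\Delta^2)^{n/2}$. Apply the union bound with $\epsilon$ small. ∎

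*Analysis of the probability of error.* Fix the message and the interference sequences. Consider the *ideal* system, in which every node of $\mathcal D$ is given the correct references and no encoder is silenced in a data block. The actual system agrees with it until a reference is misdecoded or a budget is exceeded. It is therefore enough to bound all error events in the ideal system.

In that system, the dithers $\mathbf D_k^b$ for $k\in\mathcal A$ are independent of all signals in earlier blocks. This holds because the backward recursion (5) uses only the dithers of encoders outside $\mathcal A$. Hence the vectors $\mathbf E_k^b$, $k\in\mathcal A$, are uniform and mutually independent. They are also independent of the earlier blocks and of the noise in block $b$. Their coordinates have variance $\Delta^2/12=p/3$.

Likewise, $\mathbf F^b$ is independent of all inputs and noises up to the end of block $b$. Hence $\mathbf G^b-\mathbf Y_\ell^b$ is uniform on a centered cube of side $\delta$ and independent of those variables. It follows that

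$$\mathbf V_j^b=\mathbf Z_j^b-\mathbf Z_\ell^b-(\mathbf G^b-\mathbf Y_\ell^b)$$

has i.i.d. centered coordinates of variance at most $2N+\delta^2/12=4N$. None of these distributions depends on the message or the interferences.

- *Energy errors.* For $k\in\mathcal A$, the coordinates of $\mathbf X_k^b$ are i.i.d. with second moment at most $4N\beta^2+p/3=p<P$. By the law of large numbers, the budget is exceeded with vanishing probability. For $k\notin\mathcal A$, every coordinate has magnitude at most $\sqrt p$.

- *Reference errors.* The hash value is independent of the seed and the noise of its reference phase. The broadcast code used there is reliable uniformly over messages and interferences. Hence every node of $\mathcal D$ obtains the hash with probability tending to one.

  Node $j$ then looks for the unique point $\mathbf g\in\delta\mathbb Z^n-\mathbf F^b$ that has this hash and satisfies $\|\mathbf Y_j^b-\mathbf g\|^2\le n(4N+\epsilon)$. The point $\mathbf G^b$ qualifies with probability tending to one. Since $\mathbf F^b$ is independent of $\mathbf Y_j^b$, the expected number of grid points in this ball equals its volume divided by $\delta^n$. The hash function is independent of these points and of $\mathbf G^b$. A wrong point therefore qualifies with probability at most
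  $$2^{-n\rho'}\Big(\frac{2\pi e(4N+\epsilon)}{24N}\Big)^{n/2}.$$
  This vanishes if $\rho'>\rho$ and $\epsilon$ is small.

- *Message errors.* The terms in (9) are independent. Thus $\boldsymbol\nu_j^b$ has i.i.d. centered coordinates of variance at most
  $$\sigma^2=\frac Nm+\frac{6N}{m^2p}\Big(\frac{mp}3+N\Big)=\frac{3p(\gamma_p+2)}{\gamma_p^2},\qquad\gamma_p:=\frac{mp}N .$$
  The codewords that are not sent affect no signal. By Lemma 1 with $\Delta^2=4p$, decoding succeeds if
  $$R<\frac12\log\frac{2\gamma_p^2}{3\pi e(\gamma_p+2)}.$$
  The right-hand side tends to $R_*$ as $p\uparrow P$.

For fixed $B$ and $K$ there are finitely many such events. All the bounds are uniform in the message and the interferences. This proves that (10) is sufficient.

## Appendix II

*Proof of Proposition 1.* Let $\mathbf S'=(\mathbf S_0,\mathbf S_2,\dots,\mathbf S_K)$ and $\Theta=(M,\mathbf S')$. By Fano's inequality and the independence of $M$ and $\mathbf S'$,

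$$n\sum_kR_k-o(n)\le h(\mathbf Y_0|\mathbf S')-h(\mathbf Y_0|\Theta).\tag{12}$$

The noise $Z_{0,t}$ is independent of the inputs and interferences at time $t$. The Gaussian maximum-entropy bound and Minkowski's inequality therefore give

$$h(\mathbf Y_0|\mathbf S')\le\frac n2\log\Big(2\pi e\Big[\Big(\sqrt{Q_1}+\sum_k\sqrt{P_k}\Big)^2+N_0\Big]\Big)=h(\mathbf S_1)+n\eta.\tag{13}$$

To bound $h(\mathbf Y_0|\Theta)$ from below, let $\mathcal J=[0:K]\setminus\{1\}$ and define

$$\mathcal F_t=(\Theta,Y_{\mathcal J}^{t-1}),\qquad W_t=(X_{1,t}+Z_{j,t})_{j\in\mathcal J}.$$

The inputs $X_{2,t},\dots,X_{K,t}$ are functions of $\mathcal F_t$. Hence $Y_{j,t}=W_{j,t}+S_{1,t}+c_t$, where $c_t$ is a function of $\mathcal F_t$. Given $\mathcal F_t$, the map $(S_{1,t},Y_{\mathcal J,t})\mapsto(Y_{0,t},W_t)$ is thus affine with determinant $\pm1$. Consequently,

$$\begin{aligned}
h(\mathbf S_1)+\sum_th(Z_{\mathcal J,t})
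&\le h(\mathbf S_1,\mathbf Y_{\mathcal J}|\Theta)\\
&\le\sum_th(S_{1,t},Y_{\mathcal J,t}|\mathcal F_t)\\
&=\sum_th(Y_{0,t},W_t|\mathcal F_t)\\
&\le h(\mathbf Y_0|\Theta)+\sum_th(W_t).
\end{aligned}\tag{14}$$

The first inequality holds because $\mathbf S_1$ is independent of $\Theta$, and $Z_{\mathcal J,t}$ is independent of $(\mathbf S_1,\mathcal F_t,T_t)$. The other two use the chain rule and the fact that conditioning reduces entropy.

The noises indexed by $\mathcal J$ are independent of one another and of $X_{1,t}$. The maximum-entropy bound and the concavity of $\mathcal C$ give

$$\sum_t\big[h(W_t)-h(Z_{\mathcal J,t})\big]\le n\,\mathcal C\Big(\sum_{j\in\mathcal J}\frac P{N_j}\Big).\tag{15}$$

Combining (12)–(15) yields $\sum_kR_k\le\bar C+\eta$.

In case (a), the same proof applies with $\mathcal J=\{0\}$. In case (b), it applies with $\mathcal J=\{0,1\}$. In both cases $\mathcal F_t$ still determines $X_{2,t},\dots,X_{K,t}$.

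In case (c), take $\mathcal F_t=(\Theta,Y_{[0:K]}^{t-1})$. By causality, $S_{1,t}$ is independent of $\mathcal F_t$. The same change of variables gives

$$\begin{aligned}
h(S_{1,t})+h(Z_{0,t})&\le h(S_{1,t},Y_{0,t}|\mathcal F_t)\\
&\le h(Y_{0,t}|\Theta,Y_0^{t-1})+h(X_{1,t}+Z_{0,t}).
\end{aligned}$$

Summing over $t$ gives the inequality between the two ends of (14) for $\mathcal J=\{0\}$. The claim follows as before. ∎

## Appendix III

*Proof of Proposition 2.* Absorb $\mathbf S_0$ into $\mathbf S_1$. Use (4) with $\mathcal A=[1:K]$, blocks of one symbol and no reference phases. One codeword of length $n$ is spread over $n+1$ consecutive symbols. Take

$$\Delta=\sqrt P,\qquad\delta=\sqrt N(\ln K)^2,\qquad\beta=\sqrt P/\delta,\qquad\Gamma=K\beta .$$

Each node $j$ uses its own reference $G_{j,t}$, the point of $\delta\mathbb Z-F_t$ nearest to $Y_{j,t}$. Then $|V_{j,t}|\le\delta/2$, so $|X_{k,t}|\le\sqrt P$ always. At time $t$, encoder $k$ needs only $S_{k,t}$ and $S_{k,t+1}$ from its interference sequence.

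Identity (6) holds whatever references were used earlier. Therefore (8) holds at the receiver whenever all the $G_{j,t}$ agree. The variable $\nu_t$ defined by (9) with $j=0$ is centered and has variance at most

$$\sigma^2=\frac NK+\frac{KP/12+N}{\Gamma^2}=O\Big(\frac{(\ln K)^4}K\Big).$$

Let $a=2\sqrt{N\ln K}$. Call time $t$ *good* if

$$\max_j|Z_{j,t}|\le a,\qquad|[T_t+F_t]_\delta|<\delta/2-a,\qquad|\nu_t|\le\sigma\ln K .$$

The first two conditions force all references to agree. By the Gaussian tail bound, the dither property and Chebyshev's inequality, time $t$ is bad with probability at most

$$\epsilon_K=2(K+1)K^{-2}+2a/\delta+(\ln K)^{-2}=O\big((\ln K)^{-3/2}\big).$$

The dithers are fresh at each time, so the tuples $\big((E_{k,t})_k,\,[T_t+F_t]_\delta,\,(Z_{j,t})_j\big)$ are i.i.d. over $t$. Whether $t$ is good depends only on the tuples at $t$ and $t+1$. By Chebyshev's inequality, with probability tending to one as $n\to\infty$, at most $2\epsilon_Kn$ times are bad.

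Let $W_t$ be the left-hand side of (8), computed with $G_{0,t}$. The receiver chooses the unique codeword $\mathbf u$ for which $|[W_t-u_t]_\Delta|\le\sigma\ln K$ at no fewer than $(1-2\epsilon_K)n$ times. The transmitted codeword passes with probability tending to one. For large $K$, any other codeword passes with probability at most

$$2^n\Big(\frac{2\sigma\ln K}\Delta\Big)^{(1-2\epsilon_K)n}.$$

After fixing a good seed, we conclude that every rate below

$$(1-2\epsilon_K)\log\frac\Delta{2\sigma\ln K}-1=\frac12\log K-O(\log\log K)$$

is achievable. ∎

## References

[1] A. Carleial, "Multiple-access channels with different generalized feedback signals," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[2] F. M. J. Willems, *Information Theoretical Results for the Discrete Memoryless Multiple Access Channel*, Ph.D. thesis, Katholieke Universiteit Leuven, 1982.

[3] D. Tuninetti, "The capacity of the Gaussian cooperative two-user multiple access channel to within a constant gap," arXiv:1209.4238, 2012.

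[4] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] S. Gel'fand and M. Pinsker, "Coding for channel with random parameters," *Problems of Control and Information Theory*, vol. 9, 1980.

[6] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[7] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] T. Philosof, R. Zamir, U. Erez, and A. Khisti, "Lattice strategies for the dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011; arXiv:0904.1892.

[9] I.-H. Wang, "Distributed interference cancellation in multiple access channels," arXiv:1011.3588, 2010.

[10] I.-H. Wang, "Distributed interference cancellation in multiple access channel with transmitter cooperation," arXiv:1009.4269, 2010.

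[11] A. Zaidi, S. Shamai, P. Piantanida, and L. Vandendorpe, "Bounds on the capacity of the relay channel with noncausal state at source," arXiv:1104.1057, 2011.

[12] Y. Song and N. Devroye, "Structured interference-mitigation in two-hop networks," arXiv:1102.0964, 2011.

[13] M. J. Emadi, M. N. Khormuji, M. Skoglund, and M. R. Aref, "Multi-layer Gelfand–Pinsker strategies for the generalized multiple-access channel," arXiv:1409.2100, 2014.

[14] M. Gastpar and M. Vetterli, "On the capacity of large Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] Y. Kochman and R. Zamir, "Joint Wyner–Ziv/dirty-paper coding by modulo-lattice modulation," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[16] M. N. Khormuji and M. Skoglund, "On instantaneous relaying," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[17] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

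[18] G. Kramer, "Feedback strategies for white Gaussian interference networks," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[19] E. Sula, M. Gastpar, and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," *IEEE Trans. Inf. Theory*, vol. 66, 2020.
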